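# A Short Convergence Proof for the Hyperbolic Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Mallma Ramirez, Maculan, Xavier and Xavier proved that the limit points of the Hyperbolic Augmented Lagrangian Algorithm (HALA) are optimal primal-dual pairs. Their theorem concerns smooth convex problems satisfying Slater's condition, and it assumes that the primal iterates converge to a feasible point. We give a short, self-contained proof of it. Written for the reciprocals of the multipliers, the update rule telescopes. This yields one inequality, from which boundedness of the multipliers, optimality and complementarity all follow.

**Keywords** Hyperbolic augmented Lagrangian · Multiplier methods · Convex problem · Slater's condition · Convergence

**Mathematics Subject Classification (2000)** 90C25 · 90C30 · 90C46 · 65K05

## 1 Introduction

This note concerns the problem

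$$\min\{f(x)\mid g_i(x)\ge 0,\ i=1,\dots,m\}, \tag{1.1}$$

where $f$ is convex, the $g_i$ are concave, and all are continuously differentiable on $\mathbb R^n$.

Multiplier methods go back to Hestenes [5] and Powell [10]. Smooth nonquadratic versions for (1.1) include the exponential method, see [11], and nonlinear rescaling, see [9]. HALA is the multiplier method built on the hyperbolic penalty of Xavier [12], with a fixed penalty parameter $\tau>0$.

The convergence theorem for HALA is Theorem 4.1 of [6]. Its proof first shows that the dual values increase and converge. It bounds the multipliers through the compactness of the optimal multiplier set and a theorem on level sets of concave functions. It then obtains complementarity from a convergent series, a lemma on real sequences and a three-case sign analysis.

A variant for nonconvex problems, with an update rule for the penalty parameter, is studied in [7]. Birgin, Haeser, Maculan and Mallma Ramirez [2] treat a general class of methods designed to include the hyperbolic one. Their theory allows a constant penalty parameter without convexity, under a condition of quasinormality type. We rely here on the abstract of [2] and the account of it in [1], and have not compared proofs with [2] or [7] line by line. An argument from the monotonicity of individual multipliers along a convergent primal sequence appears, for a quadratic method, in Example 3.14 of [1].

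### A Shorter Proof

Our starting point is that the iterates of HALA satisfy

$$\frac{1}{\lambda_i^{k+1}}\ \ge\ \frac{1}{\lambda_i^{k}}+\frac{g_i(x^{k+1})}{\tau}. \tag{1.2}$$

We sum (1.2) over the iterations and combine it with the fact that $x^k$ minimizes the Lagrangian at $\lambda^k$. Under Slater's condition and convergence of $\{x^k\}$ to a feasible point, the resulting inequality gives the whole theorem.

The proof needs no dual ascent, no duality theorem and no prior existence of Lagrange multipliers. It does not separate active from inactive constraints. Besides elementary calculus and convexity, it uses only the Bolzano-Weierstrass theorem and the convergence of the arithmetic means of a convergent sequence.

Several ingredients are known.

- Telescoping the multiplier update to control averaged constraint values is the device behind the ergodic results of [11] and [9]. There it gives feasibility, while here it gives complementarity.
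- With equality, (1.2) is a multiplier rule of Bregman type (see [3]) for the kernel $-\sum_i\log\lambda_i$. The term $m\tau/k$ below is the analogue of the duality gap of the logarithmic barrier, see [4].
- Bounding multipliers by evaluating the Lagrangian at a Slater point is standard, see for example [8].

Our contribution is to observe (1.2) for the hyperbolic update and to reduce the theorem to it. We know of no earlier use of (1.2) for HALA.

Section 2 gives the assumptions and the one computation we need. Section 3 recalls the algorithm, and Section 4 proves the theorem. Section 5 checks (1.2) against the data of [6]. Sections 6 and 7 contain conclusions and a further question.

## 2 Preliminaries

We call (1.1) problem (P), and write $g=(g_1,\dots,g_m)$ and $S=\{x\mid g(x)\ge0\}$. The assumptions are numbered as in [6].

**C1.** The solution set of (P) is nonempty and compact.

**C2.** There is a point $\hat x$ with $g_i(\hat x)>0$ for $i=1,\dots,m$.

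The Lagrangian is $L(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle$. The dual problem (D) is to maximize $\Phi(\lambda)=\inf_x L(x,\lambda)$ over $\lambda\ge0$. The Karush-Kuhn-Tucker (KKT) conditions are

$$\nabla_xL(x,\lambda)=0,\qquad g(x)\ge0,\qquad \lambda\ge0,\qquad \lambda_ig_i(x)=0,\quad i=1,\dots,m. \tag{2.3}$$

### 2.1 Hyperbolic Penalty

For $y\in\mathbb R$ and $\lambda,\tau>0$, the hyperbolic penalty is

$$P=P(y,\lambda,\tau)=-\lambda y+\sqrt{(\lambda y)^2+\tau^2}\ >0 .$$

Put $\lambda^+=-\partial P/\partial y$. Since the square root equals $P+\lambda y$, we have

$$\lambda^+=\lambda\left(1-\frac{\lambda y}{\sqrt{(\lambda y)^2+\tau^2}}\right)=\frac{\lambda P}{P+\lambda y}\ >0. \tag{2.4}$$

Thus $P$ decreases in $y$, and it equals $\tau$ at $y=0$. So $y(\tau-P)\ge0$, that is, $y/P\ge y/\tau$. Taking reciprocals in (2.4) gives

$$\frac1{\lambda^+}=\frac1\lambda+\frac yP\ \ge\ \frac1\lambda+\frac y\tau . \tag{2.5}$$

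## 3 Hyperbolic Augmented Lagrangian

The hyperbolic augmented Lagrangian of (P) is

$$L_H(x,\lambda,\tau)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,\tau).$$

**C3.** For all $\lambda\in\mathbb R^m_{++}$ and $\tau>0$, the sublevel sets of $L_H(\cdot,\lambda,\tau)$ are bounded.

### 3.1 Algorithm

**Step 1.** Choose $\lambda^0\in\mathbb R^m_{++}$ and $\tau>0$, and set $k=0$.

**Step 2.** Find a minimizer $x^{k+1}$ of $L_H(\cdot,\lambda^k,\tau)$ over $\mathbb R^n$.

**Step 3.** For $i=1,\dots,m$, set

$$\lambda_i^{k+1}=\lambda_i^k\left(1-\frac{\lambda_i^kg_i(x^{k+1})}{\sqrt{(\lambda_i^kg_i(x^{k+1}))^2+\tau^2}}\right).$$

**Step 4.** Increase $k$ by one and return to Step 2.

We omit the stopping test, since the theorem concerns infinite sequences.

### 3.2 Study of the HALA

Step 3 is (2.4) with $\lambda=\lambda_i^k$ and $y=g_i(x^{k+1})$. Hence the multipliers stay positive, and (2.5) is (1.2). Under **C3**, the minimizer in Step 2 exists by continuity.

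By Step 2 and the chain rule,

$$0=\nabla_xL_H(x^{k+1},\lambda^k,\tau)=\nabla_xL(x^{k+1},\lambda^{k+1}).$$

As in [6], convexity of $L(\cdot,\lambda^k)$ then gives, for $k\ge1$,

$$f(x^k)+\langle\lambda^k,\,g(x)-g(x^k)\rangle\le f(x)\qquad\text{for all }x\in\mathbb R^n. \tag{3.6}$$

Let $a^k=\frac1k\sum_{j=1}^kg(x^j)$. Summing (1.2) gives $1/\lambda_i^k\ge k\,a_i^k/\tau$, that is,

$$\lambda_i^k\,a_i^k\le\frac{\tau}{k},\qquad i=1,\dots,m. \tag{3.7}$$

## 4 Convergence Result

The last assumption of [6] is the following.

**C4.** The sequence $\{x^k\}$ converges to a point $\bar x\in S$.

**Theorem 4.1** *Let $\{x^k\}$ and $\{\lambda^k\}$ be generated by HALA for the convex problem (P), and assume* **C2** *and* **C4***. Then $\{\lambda^k\}$ is bounded. For each of its limit points $\bar\lambda$, the pair $(\bar x,\bar\lambda)$ satisfies the KKT conditions (2.3), $\bar x$ solves (P), and $\bar\lambda$ solves (D).*

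This contains Theorem 4.1 of [6], which assumes **C1**–**C4**. We do not use **C1**, and **C3** serves only to ensure that the iterates exist.

*Proof.* Put $e^k=a^k-g(x^k)$. Since $g(x^k)\to g(\bar x)$, the means $a^k$ have the same limit, so $e^k\to0$. Adding the $m$ inequalities (3.7) to (3.6), we get

$$f(x^k)+\langle\lambda^k,\,g(x)+e^k\rangle\ \le\ f(x)+\frac{m\tau}{k}\qquad\text{for all }x\in\mathbb R^n. \tag{4.8}$$

Take $x=\hat x$. The coefficient of each $\lambda_i^k>0$ tends to $g_i(\hat x)>0$, and the terms outside the inner product are bounded. Hence $\{\lambda^k\}$ is bounded.

Let $\bar\lambda\ge0$ be a limit point. Along a subsequence converging to it, (4.8) gives in the limit

$$f(\bar x)\le f(x)-\langle\bar\lambda,g(x)\rangle=L(x,\bar\lambda)\qquad\text{for all }x\in\mathbb R^n. \tag{4.9}$$

For $x\in S$ this yields $f(\bar x)\le f(x)$, so $\bar x$ solves (P). For $x=\bar x$ it yields $\langle\bar\lambda,g(\bar x)\rangle\le0$, so all the nonnegative terms $\bar\lambda_ig_i(\bar x)$ vanish. Thus $L(\bar x,\bar\lambda)=f(\bar x)$, and (4.9) says that $\bar x$ minimizes $L(\cdot,\bar\lambda)$. Therefore $\nabla_xL(\bar x,\bar\lambda)=0$, and $\Phi(\bar\lambda)=f(\bar x)\ge L(\bar x,\lambda)\ge\Phi(\lambda)$ for every $\lambda\ge0$. ■

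The identity in (2.5) has two further consequences, which the proof above does not need.

**Remark 4.1** *Under* **C2***, the feasibility requirement in* **C4** *is redundant.* Suppose only that $x^k\to\bar x$. The proof that $\{\lambda^k\}$ is bounded did not use feasibility. So the positive numbers $P(g_i(x^{k+1}),\lambda_i^k,\tau)$ are bounded above by some $M$. If $g_i(\bar x)<0$, the identity in (2.5) gives

$$\frac1{\lambda_i^{k+1}}-\frac1{\lambda_i^k}\le \frac{g_i(\bar x)}{2M}<0$$

for all large $k$. This is impossible, because $1/\lambda_i^k>0$ for every $k$.

**Remark 4.2** *If $x^k\to\bar x$ and $g_i(\bar x)>0$, then $k\lambda_i^k\to\tau/g_i(\bar x)$.* Indeed, (3.7) gives $\lambda_i^k\to0$, so $P(g_i(x^{k+1}),\lambda_i^k,\tau)\to\tau$. By the identity in (2.5), the increments of $1/\lambda_i^k$ tend to $g_i(\bar x)/\tau$, and so do their arithmetic means.

## 5 Computational Illustration

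We ran no new experiments, but (1.2) can be seen in the data of [6]. In Problem 5.2 of that paper, $\tau=10^{-3}$, and from iteration 3 on the two inactive constraints have value very close to $90$. Their multipliers are the last two columns of Table 2 there. These are so small that $P\approx\tau$, so (1.2) is nearly an equality. It predicts

$$1/\lambda_i^{11}-1/\lambda_i^{3}\approx 8\cdot 90/10^{-3}=7.20\times10^5 .$$

The reported values agree with this to three digits.

| $\lambda_i^3$ | $\lambda_i^{11}$ | $1/\lambda_i^{11}-1/\lambda_i^3$ |
|---|---|---|
| $5.20138989\times10^{-12}$ | $5.20137041\times10^{-12}$ | $7.20\times10^5$ |
| $5.15142991\times10^{-12}$ | $5.15141080\times10^{-12}$ | $7.20\times10^5$ |

## 6 Conclusions

- The convergence theorem of [6] follows from the single inequality (4.8), used once at a Slater point and once in the limit.
- Assumption **C1** and the feasibility requirement in **C4** can be dropped.
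- Our argument uses the convergence of $\{x^k\}$, which the theorem assumes. It does not reprove the intermediate results of [6] that hold without **C4**, such as the monotonicity of the dual values.

## 7 Future Work

⋆ Inequalities (3.7) and (4.8) hold whether or not $\{x^k\}$ converges. We do not decide here whether **C1**–**C3** alone make every limit point of $\{x^k\}$ optimal.
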